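# A relaxed-inertial CGP algorithm with checkpoint averaging for constrained nonlinear equations under a weak Minty condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Wang proved that a relaxed-inertial conjugate gradient projection (CGP) algorithm converges on solvable, continuous, monotone equations with convex constraints in $R^n$. We obtain this conclusion for a much larger class of equations, using a modified algorithm that averages the iterate with stored checkpoints. Let the map be continuous on a real Hilbert space, and let one solution satisfy the weak Minty inequality with constant $\tau\ge0$. If $\tau>0$, let the map also be $\ell$-hypomonotone with $\tau\ell<1$. Then the whole sequence of iterates converges in norm to a solution. No Lipschitz, uniform or weak continuity is needed, and the number of stored vectors may grow arbitrarily slowly.

The threshold $\tau\ell<1$ is exact. When $\tau\ell\ge1$, no deterministic derivative-free method converges on the whole class in infinite dimension, and reaching a fixed residual in $R^n$ can require exponentially many evaluations. Below the threshold, and with logarithmic storage, the iterates make $O(\varepsilon^{-2}\log^2(2/\varepsilon))$ fluctuations larger than $\varepsilon$. In infinite dimension this is optimal for deterministic methods up to the logarithmic factor.

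**Keywords:** Constrained nonlinear equation, conjugate gradient projection method, weak Minty condition, strong convergence, lower bounds.

**2020 MSC:** 65H10, 65K05, 47J25, 90C56.

## 1. Introduction

Equilibrium models, min-max problems and signal recovery lead to equations of the form

$$E(x)=0,\qquad x\in\mathcal C. \tag{1.1}$$

Throughout, $\mathcal C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, the map $E:\mathcal H\to\mathcal H$ is continuous, and $\mathcal C_*$ is the solution set. A point $x_*$ satisfies the *weak Minty inequality* with constant $\tau\ge0$ if

$$\langle E(w),w-x_*\rangle\ge-\tau\|E(w)\|^2\qquad\text{for all }w\in\mathcal H. \tag{1.2}$$

The case $\tau=0$ is the Minty inequality. It holds at every solution when $E$ is monotone or pseudo-monotone.

When Jacobians are too costly, a standard approach combines a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [16]. Li and Wang [10] use an inertial step and a modification of the Hager-Zhang direction [8]. Their main result [10, Theorem 4.6] states that the iterates converge to a solution if $\mathcal H=R^n$, $\mathcal C_*\ne\emptyset$, and the continuous map $E$ is monotone. Liu et al. [11] treat pseudo-monotone equations, and Hamiss et al. [9] recently gave a spectral CGP method for monotone equations without Lipschitz continuity.

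Two lines of work go further.

The first assumes (1.2) with $\tau=0$ at a single solution. Ye and He [19] and Ye [18] prove convergence of the whole sequence in $R^n$, and Dinh and Kim [6] use shrinking projections in Hilbert space. These methods keep every separating half-space generated so far. The two-half-space scheme of Bauschke and Combettes [3] avoids this storage, but it needs all weak cluster points to lie in the target set that the half-spaces contain. A Minty inequality at one solution does not ensure this.

The second line allows $\tau>0$ and assumes that $E$ is $L$-Lipschitz. The admissible range was $\tau L<1/8$ in Diakonikolas et al. [5] and $\tau L<1/2$ in Pethick et al. [14]. It was extended to $\tau L<1$ by Alacaoglu et al. [1]; see also [15]. A Lipschitz constant is unnecessary if a resolvent is available as an oracle [4, 7]. These works cover general inclusions, which we do not treat. As far as we know, under the weak Minty inequality they give residual bounds and properties of cluster points, and they give convergence of the whole sequence when *every* solution satisfies that inequality.

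We combine the weaker hypotheses of both lines and use only evaluations of $E$ and projections onto $\mathcal C$. The contributions are as follows.

- **Convergence.** Suppose that one solution satisfies (1.2), and that either $\tau=0$ or $E$ is $\ell$-hypomonotone with $\tau\ell<1$. Then the iterates of Algorithm 3.1 converge in norm to a solution (Theorem 4.6). An $L$-Lipschitz map is $L$-hypomonotone, so this contains the range $\tau L<1$. The storage is unbounded, but it may grow as slowly as desired. A restarted version needs no knowledge of $\tau$ or $\ell$ (Corollary 4.8).
- **Quantitative bounds.** Under the same hypotheses and with logarithmic storage, the number of $\varepsilon$-fluctuations is $O(\varepsilon^{-2}\log^2(2/\varepsilon))$. The constant depends only on the initial distance to $x_*$. If $E$ is also Lipschitz, the known evaluation complexity $O(\varepsilon^{-2})$ is retained (Theorem 4.7).
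- **Sharpness.** If $\tau\ell\ge1$, no deterministic derivative-free method converges on the whole class in infinite dimension. In $R^n$, even randomized methods then need exponentially many evaluations (Theorem 5.3). The fluctuation bound is optimal up to its logarithmic factor for deterministic methods in infinite dimension (Theorem 5.4).

Some change to the algorithm of [10] is necessary: it can fail to converge for a Lipschitz map on $R^2$ with a solution satisfying the Minty inequality (Example 5.1).

Section 2 recalls the search direction, and Section 3 states the algorithm. Section 4 contains the convergence analysis. Section 5 gives the examples and lower bounds, and Section 6 concludes.

## 2. Design of search direction

The inertial point and the direction are those of [10]. For $t\in[0,1)$ and $x_{-1}=x_0$, put

$$\nu_k=x_k+t_k(x_k-x_{k-1}),\qquad t_k=\min\Big\{t,\frac1{k^2\|x_k-x_{k-1}\|}\Big\}, \tag{2.1}$$

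with $t_k=t$ if $x_k=x_{k-1}$. The numbers $\delta_k=\|\nu_k-x_k\|$ satisfy $\delta_0=0$ and $\delta_k\le k^{-2}$ for $k\geq 1$. Hence $\sum_k\delta_k<2$.

Write $E_k=E(\nu_k)$ and $h_{k-1}=E_k-E_{k-1}$. For $\mu>1/2$, let $d_0=-E_0$ and $d_k=-E_k+\beta_kd_{k-1}$, where

$$\beta_k=\frac{\langle h_{k-1},E_k\rangle\langle d_{k-1},h_{k-1}\rangle-2\|h_{k-1}\|^2\langle E_k,d_{k-1}\rangle}{\max\{\mu\|h_{k-1}\|^2\|d_{k-1}\|(\|d_{k-1}\|+1),\ \langle d_{k-1},h_{k-1}\rangle^2\}}. \tag{2.2}$$

We set $\beta_k=0$ when the denominator vanishes.

The two estimates of [10] remain valid in $\mathcal H$. Drop the index $k-1$ and put $u=|\langle E_k,d\rangle|$. The denominator in (2.2) is at least $\mu\|h\|^2\|d\|^2$. The numerator has absolute value at most $3\|h\|^2\|E_k\|\|d\|$. Its product with $\langle E_k,d\rangle$ is at most

$$\|h\|^2\big(\|E_k\|\|d\|u-2u^2\big)\le\tfrac12\|h\|^2\|E_k\|^2\|d\|^2.$$

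With $c_1=1-\frac1{2\mu}$ and $c_2=1+\frac3\mu$, it follows that

$$\langle E_k,d_k\rangle\le-c_1\|E_k\|^2,\qquad c_1\|E_k\|\le\|d_k\|\le c_2\|E_k\|. \tag{2.3}$$

The analysis uses no other property of $d_k$.

## 3. Algorithmic framework

In addition to the iterate, the algorithm stores checkpoints $a_1,\dots,a_{m_k}$. Here $\{m_k\}$ is any nondecreasing unbounded sequence of positive integers. Checkpoint $a_i$ has radius $r_i$ and weight $\pi_i$, and the iterate has the remaining weight $\omega_k$:

$$r_i=2^{-i},\qquad \pi_i=\frac1{2i(i+1)},\qquad \omega_k=1-\sum_{i=1}^{m_k}\pi_i>\frac12.$$

**Algorithm 3.1** (CGP algorithm with checkpoint averaging)**.**

**Step 0.** Choose $x_0=x_{-1}\in\mathcal C$, $t\in[0,1)$, $\mu>1/2$, $\sigma,\rho\in(0,1)$, $0<\eta_1<\eta_2$, $\varpi\in(0,2)$ and $\tau\ge0$. Put $\kappa=(2-\varpi)/\varpi$. If $\tau>0$, choose $\gamma>\tau$ and put $\theta=(\gamma-\tau)/2$. Set $a_1=\dots=a_{m_0}=x_0$, $S_0=0$ and $k=0$.

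**Step 1.** Compute $\nu_k$ from (2.1). If $E(\nu_k)=0$, set $g_k=d_k=0$ and go to Step 4.

**Step 2.** Find a trial point $w_k$ as follows.

**(A)** If $\tau=0$, compute $d_k$ as in Section 2. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ for which $w=\nu_k+\alpha d_k$ satisfies

$$-\langle E(w),d_k\rangle\ge\sigma\alpha\max\{\eta_1,\min\{\|E(w)\|,\eta_2\}\}\|d_k\|^2,\qquad \|E(w)\|\le2\|E(\nu_k)\|. \tag{3.1}$$

Set $w_k=\nu_k+\alpha_kd_k$.

**(B)** If $\tau>0$, define $F_k(w)=w-\nu_k+\gamma E(w)$. Start a separate *inner run* of this algorithm at $\nu_k$, for the equation $F_k(w)=0$ on $\mathcal H$, with $\tau=0$ and $t=0$. Let $w_k$ be its first iterate satisfying

$$\|F_k(w_k)\|\le\theta\|E(w_k)\|. \tag{3.2}$$

**Step 3.** Set

$$\lambda_k=\frac{\langle E(w_k),\nu_k-w_k\rangle}{\|E(w_k)\|^2}-\tau,\qquad g_k=\varpi\lambda_kE(w_k).$$

**Step 4.** Set $y_k=\mathcal P_{\mathcal C}[\nu_k-g_k]$, where $\mathcal P_{\mathcal C}$ is the metric projection.

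**Step 5.** If $\|y_k-a_i\|\le r_i$ for all $i\le m_k$, set $x_{k+1}=y_k$ and $D_k=0$. Otherwise, take the smallest $i$ with $\|y_k-a_i\|>r_i$ and perform a *merge at level $i$*:

$$x_{k+1}=\frac{\omega_ky_k+\sum_{j=i}^{m_k}\pi_ja_j}{\omega_k+\sum_{j=i}^{m_k}\pi_j},\qquad D_k=\omega_k\|y_k-x_{k+1}\|^2+\sum_{j=i}^{m_k}\pi_j\|a_j-x_{k+1}\|^2.$$

Complete the merge by overwriting $a_i,\dots,a_{m_k}$ with $x_{k+1}$.

**Step 6.** Set $a_j=x_{k+1}$ for $m_k<j\le m_{k+1}$. Update the *counter* by $S_{k+1}=S_k+\frac\kappa2\|g_k\|^2+D_k$. Increase $k$ by one and return to Step 1.

*Remark 3.2.* For $\tau=0$, Steps 1–4 are the iteration of [10], with the stopping tests omitted and the second test in (3.1) added. That test is included because a continuous map in infinite dimension can be unbounded on bounded sets. The test (3.2) is a relative-error criterion in the manner of [17]. The shift of the hyperplane by $\tau$ comes from [14], and it is combined with relative-error proximal steps in [15].

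The new ingredient is Step 5. Averaging with one earlier iterate at fixed intervals is known as Lookahead [20]. Here averaging is triggered by displacement, and it acts on a hierarchy of scales.

*Remark 3.3.* Step 5 requires no evaluation of $E$ and no projection. After $N$ evaluations, the algorithm stores at most $2m_N+O(1)$ vectors, including those of an inner run. One may take, for example, $m_k$ of order $\log\log k$.

## 4. Theoretical analysis of convergence

Besides the continuity of $E$, we use two hypotheses.

**Hypothesis H1.** Some $x_*\in\mathcal C_*$ satisfies (1.2) with the constant $\tau$.

**Hypothesis H2.** If $\tau>0$, there is $\ell\ge0$ with $\tau\ell<1$ such that $E$ is $\ell$-hypomonotone:

$$\langle E(x)-E(y),x-y\rangle\ge-\ell\|x-y\|^2\qquad\text{for all }x,y\in\mathcal H.$$

For $\tau=0$, Hypothesis H2 imposes nothing. In particular, the hypotheses of [10] imply both. We write $R=\|x_0-x_*\|$ and $S_\infty=\sup_kS_k$, and $B(a,r)$ denotes a closed ball.

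The first lemma is a theorem of Minty [12].

**Lemma 4.1.** *Let $F:\mathcal H\to\mathcal H$ be continuous, and suppose that $\langle F(x)-F(y),x-y\rangle\ge b\|x-y\|^2$ for all $x,y$ and some $b>0$. Then $F$ has a unique zero.*

**Lemma 4.2.** *Suppose that $E(\nu_k)\ne0$.*

(i) *In case* (A), *the tests* (3.1) *hold for every $\alpha>0$ such that*

$$\alpha\le\frac{c_1}{2\sigma\eta_2c_2^2}\quad\text{and}\quad\|E(\nu_k+\alpha d_k)-E(\nu_k)\|\le\frac{c_1}{2c_2}\|E(\nu_k)\|. \tag{4.1}$$

*The line search terminates, $E(w_k)\neq0$ and $\lambda_k>0$. With $c_3=\varpi\sigma\eta_1c_1^2/2$,*

$$\|g_k\|\ge c_3\alpha_k^2\|E(\nu_k)\|. \tag{4.2}$$

(ii) *In case* (B), *if the inner run stops, then $E(w_k)\ne0$, $\lambda_k\ge\theta$, and*

$$\|g_k\|\ge\varpi\theta\|E(w_k)\|,\qquad\|w_k-\nu_k\|\le2\gamma\|E(w_k)\|. \tag{4.3}$$

*Proof.* (i) Let $w=\nu_k+\alpha d_k$. By (2.3) and (4.1),

$$-\langle E(w),d_k\rangle\ge\tfrac{c_1}2\|E(\nu_k)\|^2\ge\sigma\alpha\eta_2\|d_k\|^2,$$

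and $\|E(w)\|\le\frac32\|E(\nu_k)\|$. Thus (3.1) holds. By continuity, (4.1) holds for all small $\alpha$, so the search terminates.

Since $d_k\ne0$, the first test in (3.1) gives

$$\langle E(w_k),\nu_k-w_k\rangle\ge\sigma\eta_1\alpha_k^2\|d_k\|^2>0.$$

Hence $E(w_k)\neq0$ and $\lambda_k>0$. Dividing by $\|E(w_k)\|\le2\|E(\nu_k)\|$ and using (2.3) gives (4.2).

(ii) If $E(w_k)=0$, then (3.2) forces $w_k=\nu_k$, which contradicts $E(\nu_k)\ne0$. From $\nu_k-w_k=\gamma E(w_k)-F_k(w_k)$ and (3.2), we get $\lambda_k\ge\gamma-\theta-\tau=\theta$ and $\|\nu_k-w_k\|\le(\gamma+\theta)\|E(w_k)\|$. These imply (4.3). □

A merge can move the iterate away from $x_*$. It nevertheless decreases the weighted sum of the squared distances from $x_*$ to the iterate and the checkpoints.

**Lemma 4.3.** *Under Hypothesis* H1, *every counter value generated by Algorithm 3.1 satisfies $S_k\le(R+2)^2$. If $t=0$, then $S_k\le R^2$.*

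*Proof.* If $E(\nu_k)\ne0$, then (1.2) gives

$$\langle E(w_k),\nu_k-x_*\rangle\ge\langle E(w_k),\nu_k-w_k\rangle-\tau\|E(w_k)\|^2=\lambda_k\|E(w_k)\|^2.$$

Since $\lambda_k>0$, we obtain $\langle g_k,\nu_k-x_*\rangle\ge\|g_k\|^2/\varpi$. This also holds when $g_k=0$. The projection is nonexpansive and fixes $x_*$, so

$$\|y_k-x_*\|^2\le\|\nu_k-x_*\|^2-\kappa\|g_k\|^2. \tag{4.4}$$

Using the checkpoints present at the start of iteration $k$, define

$$V_k=\omega_k\|x_k-x_*\|^2+\sum_{i=1}^{m_k}\pi_i\|a_i-x_*\|^2.$$

Then $V_0=R^2$. We follow this sum through one iteration.

Replacing $x_k$ by $\nu_k$ increases its square root by at most $\delta_k$, by the triangle inequality in the weighted product space. Replacing $\nu_k$ by $y_k$ decreases the sum by at least $\omega_k\kappa\|g_k\|^2\ge\frac\kappa2\|g_k\|^2$, by (4.4).

If $\bar z$ is the mean of points $z_j$ with positive weights $p_j$, then

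$$\sum_jp_j\|z_j-x_*\|^2=\Big(\sum_jp_j\Big)\|\bar z-x_*\|^2+\sum_jp_j\|z_j-\bar z\|^2.$$

Hence Step 5 decreases the sum by exactly $D_k$. Step 6 only divides the weight of $x_{k+1}$ among copies of that point, so it leaves the sum unchanged. Altogether,

$$V_{k+1}+S_{k+1}\le\big(\sqrt{V_k}+\delta_k\big)^2+S_k\le\big(\sqrt{V_k+S_k}+\delta_k\big)^2.$$

Induction yields $\sqrt{S_k}\le R+\sum_{j<k}\delta_j$, which proves both claims. □

**Lemma 4.4.** *At the start of each iteration, $x_k\in\mathcal C$ and $\|x_k-a_i\|\le r_i$ for all $i\le m_k$. For every $i$, the total number of merges at levels $1,\dots,i$ is at most $2S_\infty/(\pi_ir_i^2)$.*

*Proof.* All iterates and checkpoints lie in $\mathcal C$, by convexity. We show by induction on $k$ that

$$a_{j+1},\dots,a_{m_k},\,x_k\in B(a_j,r_j)\qquad\text{for all }j\le m_k. \tag{4.5}$$

This holds for $k=0$, and Step 5 preserves it when there is no merge.

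Consider a merge at level $i$. For $j\ge i$, all the points in (4.5), including $a_j$, become equal. For $j<i$, the checkpoint $a_j$ is unchanged, and $y_k\in B(a_j,r_j)$ by the minimality of $i$. This ball also contains the old points $a_i,\dots,a_{m_k}$, so it contains the mean $x_{k+1}$. Step 6 adds only copies of $x_{k+1}$. This proves (4.5).

For a merge at level $j$, the inequality $\omega_k\ge\pi_j$ gives

$$D_k\ge\pi_j\big(\|y_k-x_{k+1}\|^2+\|a_j-x_{k+1}\|^2\big)\ge\tfrac12\pi_j\|y_k-a_j\|^2>\tfrac12\pi_jr_j^2.$$

The last quantity decreases with $j$, and $\sum_kD_k\le S_\infty$. The bound on the number of merges follows. □

The next theorem needs only the continuity of $E$. It does not even assume that a solution exists.

**Theorem 4.5.** (i) *If Algorithm 3.1 generates an infinite sequence with $S_\infty<\infty$, then $\{x_k\}$ and $\{\nu_k\}$ converge in norm to the same solution of problem* (1.1).

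(ii) *An inner run whose counter stays bounded stops after finitely many iterations.*

*Proof.* (i) Fix $i$. Since $m_k\to\infty$, the checkpoint $a_i$ is eventually present. It changes only in merges at levels at most $i$, so by Lemma 4.4 it is eventually constant. From then on, all iterates lie in one ball of radius $r_i$. As $i$ is arbitrary, $\{x_k\}$ is a Cauchy sequence.

Let $\bar x\in\mathcal C$ be its limit. Then $\nu_k\to\bar x$ because $\delta_k\to0$, and $g_k\to0$ because $S_\infty<\infty$. Suppose that $b=\|E(\bar x)\|>0$. Then $E(\nu_k)\ne0$ for all large $k$.

In case (A), choose $r>0$ such that

$$\|E(x)-E(x')\|\le\frac{c_1b}{4c_2}\qquad\text{for all }x,x'\in B(\bar x,2r).$$

For large $k$ we have $\nu_k\in B(\bar x,r)$, $b/2\le\|E(\nu_k)\|\le2b$ and $\|d_k\|\le2c_2b$. Thus (4.1) holds whenever

$$0<\alpha\le\bar\alpha:=\min\Big\{1,\frac r{2c_2b},\frac{c_1}{2\sigma\eta_2c_2^2}\Big\}.$$

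It follows that $\alpha_k\ge\rho\bar\alpha$. By (4.2), $\|g_k\|\ge c_3\rho^2\bar\alpha^2b/2$, which contradicts $g_k\to0$.

In case (B), the estimates (4.3) give $E(w_k)\to0$ and $w_k\to\bar x$. By continuity $E(\bar x)=0$, again a contradiction. Hence $\bar x\in\mathcal C_*$.

(ii) Suppose that the run does not stop. By part (i), its iterates converge to a zero $\bar w$ of $F_k$. We have $E(\bar w)\ne0$, since otherwise $\bar w=\nu_k$ and $E(\nu_k)=0$, in which case no inner run is started. So (3.2) holds strictly at $\bar w$. By continuity it holds at some iterate, a contradiction. □

We now prove the main result.

**Theorem 4.6.** *Suppose that Hypotheses* H1 *and* H2 *hold. If $\tau>0$, choose $\gamma>\tau$ with $\gamma\ell<1$. Then Algorithm 3.1 is well defined, and $\{x_k\}$ and $\{\nu_k\}$ converge in norm to the same solution of problem* (1.1).

*Proof.* Every line search terminates by Lemma 4.2. If $\tau>0$, Hypothesis H2 gives

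$$\langle F_k(w)-F_k(w'),w-w'\rangle\ge(1-\gamma\ell)\|w-w'\|^2.$$

By Lemma 4.1, $F_k$ has a zero $w_*$. The same inequality shows that $w_*$ satisfies the Minty inequality for $F_k$, and that

$$(1-\gamma\ell)\|\nu_k-w_*\|\le\|F_k(\nu_k)\|=\gamma\|E(\nu_k)\|.$$

Apply Lemma 4.3 to the inner run. Its counter never exceeds

$$\Big(\frac{\gamma\|E(\nu_k)\|}{1-\gamma\ell}\Big)^2. \tag{4.6}$$

By Theorem 4.5(ii), the inner run stops.

Thus in both cases the algorithm generates an infinite sequence. Lemma 4.3 gives $S_\infty\le(R+2)^2$, and Theorem 4.5(i) completes the proof. □

To quantify the convergence of the iterates we count fluctuations, as is done in ergodic theory [2]. Let $J(\varepsilon)$ be the supremum of all $J$ for which there are indices $k_1<l_1\le k_2<l_2\le\dots\le k_J<l_J$ with $\|x_{l_j}-x_{k_j}\|>\varepsilon$ for every $j$.

**Theorem 4.7.** *Under the assumptions of Theorem 4.6, the following statements hold for $0<\varepsilon\le1$.*

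(i) *If $m_k=\lceil\log_2(k+2)\rceil$ and $i=1+\lceil\log_2(1/\varepsilon)\rceil$, then*

$$J(\varepsilon)\le\frac2\varepsilon+\frac{64\,i(i+1)(R+2)^2}{\varepsilon^2}.$$

(ii) *Let $\{m_k\}$ be any admissible sequence, and let $E$ be $L$-Lipschitz. There is a constant $K$, depending only on $L$, $\ell$ and the scalar parameters in Step 0, such that each iteration uses at most $K$ evaluations of $E$ and*

$$\sum_{k\ge0}\|E(x_k)\|^2\le K(R+2)^2.$$

*In particular, a point $x_k\in\mathcal C$ with $\|E(x_k)\|\le\varepsilon$ is reached within $O((R+2)^2\varepsilon^{-2})$ evaluations.*

*Proof.* (i) We have $\varepsilon/4<r_i\le\varepsilon/2$, and $m_k\ge i$ for $k\ge2^{i-1}$. At most $2^{i-1}<2/\varepsilon$ of the pairs $(k_j,l_j)$ have $k_j<2^{i-1}$.

For any other pair, the points $x_{k_j}$ and $x_{l_j}$ cannot lie in a common ball of radius $r_i$. By Lemma 4.4, one of the iterations $k_j,\dots,l_j-1$ therefore contains a merge at a level at most $i$. These ranges of iterations are disjoint. The number of such merges is at most $4i(i+1)S_\infty/r_i^2$, and Lemma 4.3 gives the stated bound.

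(ii) In case (A), condition (4.1) holds whenever

$$0<\alpha\le\bar\alpha:=\min\Big\{1,\frac{c_1}{2c_2^2\max\{L,\sigma\eta_2\}}\Big\}.$$

So $\alpha_k\ge\rho\bar\alpha$, and each line search uses a bounded number of evaluations. In case (B), (4.3) gives $\|E(\nu_k)\|\le(1+2\gamma L)\|E(w_k)\|$. By (4.2) and (4.3), in both cases there is $c>0$ such that

$$\|g_k\|\ge c\|E(\nu_k)\|,\qquad\text{and hence}\qquad\sum_k\|E(\nu_k)\|^2\le\frac{2S_\infty}{\kappa c^2}. \tag{4.7}$$

The bound on $\sum_k\|E(x_k)\|^2$ now follows from Lemma 4.3 and $\|E(x_k)\|\le\|E(\nu_k)\|+L\delta_k$.

It remains to bound the length of an inner run. Denote its iterates by $u_j$. The map $F_k$ is $(1+\gamma L)$-Lipschitz. Applying (4.7) to this run and using (4.6), we find a constant $K_1$ such that

$$\sum_j\|F_k(u_j)\|^2\le K_1\|E(\nu_k)\|^2,$$

where the sum is over the iterates that fail (3.2). Each such iterate satisfies $\|E(u_j)\|<\|F_k(u_j)\|/\theta$, and therefore $\|u_j-\nu_k\|\le(1+\gamma/\theta)\|F_k(u_j)\|$. Consequently,

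$$\|E(\nu_k)\|\le K_2\|F_k(u_j)\|,\qquad K_2=\frac1\theta+L\Big(1+\frac\gamma\theta\Big).$$

Since $E(\nu_k)\ne0$, at most $K_1K_2^2$ iterates fail the test. Each costs a bounded number of evaluations. □

The counter is computable, so it can be used to discard unsuitable parameters.

**Corollary 4.8.** *There is one deterministic method, using no knowledge of $\tau$, $\ell$ or $R$, whose iterates converge in norm to a solution whenever Hypotheses* H1 *and* H2 *hold for some $\tau$ and $\ell$.*

*Proof.* Call a *setting* either the choice $\tau=0$ or a triple $(\tau,\gamma,\ell)$ of positive rationals with $\tau<\gamma<1/\ell$. List the settings so that each occurs infinitely often. In stage $j$, run Algorithm 3.1 from $x_0$ with the $j$th setting. Abandon the stage as soon as its counter exceeds $j$, or the counter of an inner run exceeds the value (4.6) for that setting.

By Theorem 4.5(ii), every inner run stops or is abandoned after finitely many evaluations. By Theorem 4.5(i), a stage that is never abandoned converges to a solution, whether or not its setting is valid for $E$.

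The weak Minty and hypomonotonicity inequalities persist when $\tau$ and $\ell$ are increased, so some setting is valid. By the proof of Theorem 4.6, a stage with a valid setting and $j\ge(R+2)^2$ is never abandoned. Hence there are only finitely many stages, and the last one converges to a solution. □

## 5. Examples and sharpness of the results

In this section $\mathcal C=\mathcal H$.

### 5.1. Examples of nonmonotone equations

**Example 5.1** (The algorithm of [10] can fail under H1 and H2)**.** Identify $R^2$ with the complex plane. Choose $b>0$ with $bc_2\le1$ and $8\kappa c_2^2b^2\le1$. Define $G(0)=0$ and

$$G(z)=b\min\{(|z|-1)_+,1\}\,\frac{\mathrm iz}{|z|}\qquad(z\ne0).$$

The map $G$ is $b$-Lipschitz, its zero set is the closed unit disc, and $\langle G(w),w\rangle=0$ for all $w$. So H1 holds with $x_*=0$ and $\tau=0$.

Run the algorithm of [10] on $G$ with $t=0$, zero stopping tolerance and $x_0=2$. The second test in (3.1) holds automatically because $bc_2\le1$. Thus $x_{k+1}=x_k-g_k$, with $g_k$ as in Step 3.

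Put $s_k=|x_k|-1$, and suppose that $0<s_k\le1$. The first inequality in (4.7) and the bound $\|g_k\|\le\varpi\|d_k\|$ give

$$cbs_k\le\|g_k\|\le2c_2bs_k.$$

Here (4.4) is an equality: $|x_{k+1}|^2=|x_k|^2-\kappa\|g_k\|^2$. Therefore

$$0\le s_k-s_{k+1}\le\kappa\|g_k\|^2\le s_k^2/2.$$

It follows that $0<s_{k+1}\le1$ and $1/s_{k+1}\le1/s_k+1$. By induction $s_k\ge1/(k+1)$, so $\sum_k\|g_k\|=\infty$. On the other hand $\sum_k\|g_k\|^2<\infty$, so $s_k\to0$.

If $x_k\to\bar x$, then $|\bar x|=1$ and $w_k\to\bar x$. Hence $g_k/\|g_k\|=\mathrm iw_k/|w_k|\to\mathrm i\bar x$, and

$$\langle x_0-x_N,\mathrm i\bar x\rangle=\sum_{k<N}\langle g_k,\mathrm i\bar x\rangle\to\infty.$$

This is impossible, so the iterates do not converge.

**Example 5.2** (The generality of Theorem 4.6)**.** On $R^2\times R^2\times R$, let

$$E(\zeta,z,y)=\big(G(\zeta),\ (-1+\mathrm i)z,\ y^{1/3}\big).$$

We have $\langle E(w),w\rangle\ge-|z|^2\ge-\frac12\|E(w)\|^2$ for $w=(\zeta,z,y)$, and $E$ is $1$-hypomonotone. Thus Theorem 4.6 applies with $\tau=1/2$ and $\ell=1$.

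The solutions are the points $(\zeta,0,0)$ with $|\zeta|\le1$, and $E$ is not Lipschitz near any of them. None satisfies the Minty inequality, as $w=(\zeta,1,0)$ shows. Moreover, a solution with $\zeta\ne0$ violates (1.2) for every $\tau$. Indeed, take $w=((1+s)u,0,0)$ with $\mathrm iu=\zeta/|\zeta|$. Then (1.2) reads $-bs|\zeta|\ge-\tau b^2s^2$, which fails for small $s>0$.

### 5.2. Lower bounds

A *deterministic derivative-free method* works in rounds $k=0,1,\dots$. In round $k$ it chooses a query $q_k$, receives $E(q_k)$, and outputs a point $x_k$. Its choices may be arbitrary functions of the answers received so far, and its memory is unlimited. Algorithm 3.1 fits this model if it outputs its latest outer iterate after each evaluation.

The infinite-dimensional proofs below use the resisting-oracle technique of Nemirovski and Yudin [13]. Let $\mathcal E(\tau,\ell)$ be the class of continuous $\ell$-hypomonotone maps that satisfy H1 with constant $\tau$.

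**Theorem 5.3.** *Let $\tau,\ell\ge0$.*

(i) *Let $\mathcal H$ be infinite-dimensional. A deterministic derivative-free method whose outputs converge to a solution for every $E\in\mathcal E(\tau,\ell)$ exists if and only if $\tau\ell<1$. This holds for both norm and weak convergence.*

(ii) *Let $\mathcal H=R^n$ with $n\ge2$, and let $\tau\ell\ge1$. Consider a randomized method that uses at most $N$ evaluations. Suppose that it returns, with probability at least $1/2$, a point with $\|E(x)\|<1/(8\tau)$ for every $(4/\tau)$-Lipschitz map $E\in\mathcal E(\tau,\ell)$ with $\|x_*\|\le1$. Then $N\ge2^{n-2}-1$.*

*Proof.* If $\tau\ell<1$, Theorem 4.6 provides the method in (i). From now on let $\tau\ell\ge1$.

*A family of maps.* Write $\mathcal H=\mathcal H_0\times R$ and $\chi(y)=1/(1+e^{-y})$. For a $1$-Lipschitz function $\psi:\mathcal H_0\to[0,1]$, define

$$E_\psi(s,y)=\frac1\tau\big(0,\ |y|+\psi(s)^2\chi(y)\big).$$

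Since $0<\chi<1$ and $0<\chi'\le1/4$, this map is $(4/\tau)$-Lipschitz. Its zeros are the points $(s,0)$ with $\psi(s)=0$. Each zero $x_*$ satisfies (1.2), because for $w=(s,y)$ we have $|y|\le\tau\|E_\psi(w)\|$ and hence

$$\langle E_\psi(w),w-x_*\rangle=y\|E_\psi(w)\|\ge-\tau\|E_\psi(w)\|^2.$$

Next we show that $\Phi=I+\tau E_\psi$ is monotone. Along a line with direction $(\xi,\upsilon)$, the scalar function $\langle\Phi,(\xi,\upsilon)\rangle$ is Lipschitz. Almost everywhere, its derivative equals

$$\|\xi\|^2+2\psi\dot\psi\chi\upsilon+\big(2\cdot\mathbf 1_{\{y>0\}}+\psi^2\chi'\big)\upsilon^2,\qquad\text{where }|\dot\psi|\le\|\xi\|.$$

The coefficient of $\upsilon^2$ is at least $\psi^2\chi^2$. This is clear for $y>0$, and for $y\le0$ it follows from $\chi'=\chi(1-\chi)\ge\chi^2$. So the derivative is at least $(\|\xi\|-\psi\chi|\upsilon|)^2\ge0$, and $\Phi$ is monotone.

Thus $E_\psi$ is $(1/\tau)$-hypomonotone. Since $\ell\ge1/\tau$, it belongs to $\mathcal E(\tau,\ell)$ whenever $\psi$ has a zero.

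*Proof of* (i). Fix a method and a unit vector $e\in\mathcal H_0$. We build two chains $b_0^\pm,b_1^\pm,\dots$ in $\mathcal H_0$, starting from $b_0^\pm=\pm e$. Queries are answered by $E_\psi$, where

$$\psi(s)=\min\Big\{1,\ \inf_{j,\pm}\Big(\frac{4^{-j}}3+\|s-b_j^\pm\|\Big)\Big\} \tag{5.1}$$

and the infimum runs over the points built so far.

To extend a chain ending at $b_j$, put $b_{j+1}=b_j+2^{-j}e'$. Here $e'$ is a unit vector orthogonal to $e$, to $b_j$, and to the $\mathcal H_0$-components of all queries made so far. For such a component $s$, with $D=\|s-b_j\|$, we have

$$\|s-b_{j+1}\|=\sqrt{D^2+4^{-j}}\ge\min\{1,\ D+4^{-j}/3\}\ge\psi(s).$$

So an extension changes no earlier answer.

The final function (5.1), formed from all points ever built, is therefore consistent with every answer. It is $1$-Lipschitz, and its zeros are exactly the limits of the infinite chains. The limit of the chain with sign $\pm$ has inner product $\pm1$ with $e$.

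Now proceed in phases of alternating sign. In each round of a phase with sign $\pm$, extend the chain with that sign once and then answer the query. End the phase when the output satisfies $\pm\langle x_k,(e,0)\rangle>1/2$.

If some phase never ends, only its chain is infinite. Then $E_\psi$ has a unique zero, and the outputs do not converge weakly to it. If every phase ends, both chains are infinite and $\langle x_k,(e,0)\rangle$ has no limit. In both cases $E_\psi\in\mathcal E(\tau,\ell)$ and the method fails.

*Proof of* (ii). Choose $s_*$ uniformly in the unit ball of $R^{n-1}$, and put $\psi(s)=\min\{\|s-s_*\|,1/2\}$. Fix the random seed of the method. Consider its queries and its returned point when it runs on the map given by the constant function $1/2$. These are at most $N+1$ points, and they do not depend on $s_*$.

The probability that $s_*$ lies within distance $1/2$ of one of their $\mathcal H_0$-components is at most $(N+1)2^{-(n-1)}$. Outside this event, the run on $E_\psi$ is identical, and the returned point $(s,y)$ satisfies

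$$\tau\|E_\psi(s,y)\|=|y|+\chi(y)/4\ge1/8.$$

Averaging over the seed gives $(N+1)2^{-(n-1)}\ge1/2$. □

Finally, the power $\varepsilon^{-2}$ in Theorem 4.7(i) cannot be lowered.

**Theorem 5.4.** *Let $\mathcal H$ be infinite-dimensional, and let $R,\varepsilon>0$. Suppose that the outputs of a deterministic derivative-free method converge weakly to a solution for every Lipschitz map satisfying* H1 *with $\tau=0$ and $\|x_*\|\le R$. Then, for one such map, $J(\varepsilon)\ge\lfloor R^2/(8\varepsilon^2)\rfloor$.*

*Proof.* After receiving $q_k$, choose a number $b_k>0$ and a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$, to $q_0,\dots,q_k$, and to $x_0,\dots,x_{k-1}$. Define

$$\varphi_k(x)=2^{-k}\min\big\{1,\ (b_k-\langle e_k,x\rangle)_+,\ \operatorname{dist}(x,\{q_0,\dots,q_{k-1}\})\big\},\qquad E=-\sum_{k\ge0}\varphi_ke_k,$$

where the distance to the empty set is infinite. The map $E$ is Lipschitz. Terms with index greater than $k$ vanish at $q_k$, so the answer $E(q_k)$ is determined in round $k$.

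If $\sum_kb_k^2\le R^2$, then $x_*=\sum_kb_ke_k$ is a zero of $E$ with $\|x_*\|\le R$, and

$$\langle E(w),w-x_*\rangle=\sum_k\varphi_k(w)\big(b_k-\langle e_k,w\rangle\big)\ge0.$$

No query is a zero, since $\varphi_k(q_k)>0$ when the point $q_k$ is queried for the first time. It follows that every zero $x$ satisfies $\langle e_k,x\rangle\ge b_k$ for all $k$.

Put $J=\lfloor R^2/(8\varepsilon^2)\rfloor$; we may assume that $J\ge1$. Use $b_k=2\varepsilon$ in at most $J$ *special* rounds, and $b_k=2^{-k-1}R$ in all other, *ordinary*, rounds. Then $\sum_kb_k^2\le R^2/2+R^2/3<R^2$.

Let round $1$ be special. After a special round $k$, use ordinary rounds until an output $x_l$ with $l\ge k$ satisfies $\langle e_k,x_l\rangle>\varepsilon$. This must happen. Otherwise we would obtain an admissible map whose zeros all satisfy $\langle e_k,x\rangle\ge2\varepsilon$, and the outputs could not converge weakly to any of them.

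Since $e_k\perp x_{k-1}$, we have $\|x_l-x_{k-1}\|>\varepsilon$. Make round $l+1$ the next special round, and repeat until $J$ special rounds have been used. This produces $J$ fluctuations. □

## 6. Conclusion

With checkpoint averaging, and an inner loop when $\tau>0$, the convergence theorem of Li and Wang extends from monotone equations in $R^n$ to continuous equations in Hilbert space with a single weak Minty solution. The iterates converge in norm, and the storage may grow arbitrarily slowly. For $\tau>0$, the only further requirement is $\ell$-hypomonotonicity with $\tau\ell<1$. In infinite dimension, no deterministic derivative-free method can relax this threshold.

The results are theoretical, and we have not tested the algorithm numerically. We do not know whether a fixed number of stored vectors can give the same guarantees, or whether the logarithmic factor in Theorem 4.7(i) can be removed without increasing the storage.
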